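# Optimal Deterministic Robust Auctions beyond Known Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one object to $n$ bidders whose private values may be correlated. She maximizes worst-case expected revenue over deterministic, dominant-strategy incentive compatible, ex post individually rational mechanisms. Suzdaltsev (2020) proved that a linear score auction is optimal if she knows the means and a common upper bound.

We prove that a score auction is optimal whenever each marginal distribution is known to lie in a convex, uniformly integrable set and correlation is unrestricted. If these sets are closed under mean-preserving contractions, the scores can be taken linear, and the optimal guarantee is the value of a finite-dimensional program. This gives explicit optimal auctions for every $n$ under different upper bounds, and under mean and variance information with unbounded values. With known means and a common upper bound, linear scores also remain optimal when covariances are known to be nonnegative, a question left open for $n\ge3$. With four known moments, linear scores can be strictly suboptimal.

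## 1 Introduction

In the optimal auction of Myerson (1981), each bid is converted into a score and the highest nonnegative score wins. That conclusion rests on a known, independent prior. Suzdaltsev (2020) reached a similar conclusion for a seller who knows only the means of the values and a common upper bound, and who evaluates deterministic mechanisms by their worst case. His optimal scores are linear in the bids.

His proof is tied to this particular information. He treats different upper bounds for two bidders only. He leaves open what happens when higher moments are known, and whether linear scores remain optimal for three or more bidders when covariances are known to be nonnegative. We address these questions within the same class of deterministic mechanisms.

There are three main results. Theorem 1 says that a score auction is optimal when each marginal lies in an arbitrary convex, uniformly integrable set and nothing is known about correlation. The seller may know moments, quantiles, supports or entire marginals, and she may know different things about different bidders.

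Theorem 2 says that the scores can be taken linear if these sets are also closed under mean-preserving contractions, as they are when she knows means and upper bounds on dispersion. It also computes the optimal guarantee. The seller earns as much as a monopolist who divides one unit of expected supply among $n$ separate markets, posting one price in each and facing the lowest possible demand at that price.

Theorem 3 returns to known means and a common upper bound, and adds strictly feasible lower bounds on covariances or on expected products of distinct bidders' values. A linear score auction is still optimal, for every $n$. Suzdaltsev's main theorem is the case with no added constraints.

To see where scores come from, suppose that a mechanism's revenue is always at least $K-\sum_jh_j(v_j)$, where each $h_j$ decreases to zero. Duality supplies bounds of this kind. The winner $i$ can raise his bid without changing his payment, so he must pay at least $K-\sum_{j\ne i}h_j(v_j)$. He can afford this only if
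$$v_i-h_i(v_i)\ \ge\ K-\sum_jh_j(v_j).$$
The right side is the same for all bidders. If anyone passes this test, then so does the bidder with the highest score $v_i-h_i(v_i)$.

### 1.1 Relation to literature

The closest paper is Suzdaltsev (2020). We take from it the mechanism class, the notion of a linear score auction, and the plan of improving a mechanism while holding a dual solution fixed. We do not use its fixed-point analysis. Koçyiğit et al. (2020) find the best reserve price for a second-price auction under symmetric mean information. Azar and Micali (2013) find the best posted price given a mean and a variance, and Carrasco et al. (2018) treat one buyer with several known moments.

Other work on unknown correlation allows randomization. Che (2019) and Brooks and Du (2021) study known means. Bei et al. (2019), He and Li (2022) and Zhang (2021) study known marginals, following Carroll (2017). Bachrach et al. (2026) study known expected order statistics. Randomization can raise the guarantee, so those papers solve problems different from ours. For a known correlated prior, finding the best deterministic auction is NP-hard with three bidders (Papadimitriou and Pierrakos, 2011).

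Several ingredients are familiar. Score rules arise from non-bossiness in Mishra and Quadir (2014), and from extremal reduced forms in Andreyanov et al. (2026), who also describe them by monotone curves. Our descending construction of such a curve resembles the construction of monotone orbits of order-preserving maps (Dancer and Hess, 1991). Program (2) is a worst-case version of the ex ante relaxation (Bulow and Roberts, 1989; Alaei, 2014). Lemma 4 uses the variational formula for tail means of Rockafellar and Uryasev (2000).

### 1.2 Organization of the paper

Section 2 states the model and the theorems. Section 3 develops the duality, and section 4 proves the theorems. Section 5 gives explicit solutions. Section 6 treats higher moments and gives two counterexamples, and section 7 concludes. The remaining proofs are in the Appendix.

## 2 Model

**Notation.** Inequalities between vectors are coordinatewise, and $z_+=\max\{z,0\}$. The $i$th marginal of a joint distribution $F$ is $F_i$.

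There are $n\ge2$ bidders. Bidder $i$ knows his value $v_i\in V_i$, where $V_i$ is either $[0,\bar v_i]$ or $[0,\infty)$. The seller knows only that the joint distribution belongs to a nonempty set $\Delta$ of Borel distributions on $V=\prod_iV_i$.

Let $\mathcal M$ be the set of Borel measurable, deterministic, dominant-strategy incentive compatible and ex post individually rational mechanisms. In such a mechanism the winner pays a threshold that depends on the other bids, and each bidder may receive a nonnegative rebate that does not depend on his own bid (Segal, 2003; Suzdaltsev, 2020, Lemma 1). Removing rebates can only raise revenue, so we set them to zero. The revenue $t^M(v)$ then has the following property.

**(M)** If the object is unsold at $v$, then $t^M(v)=0$. If $i$ wins at $v$, then $0\le t^M(v)\le v_i$, and raising $v_i$ changes neither the winner nor the revenue.

The seller's problem is
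$$R^*=\sup_{M\in\mathcal M}\underline R(M),\qquad \underline R(M)=\inf_{F\in\Delta}\int t^M\,dF.\tag{1}$$

**Definition 1.** A *score auction* is given by nondecreasing functions $s_i:V_i\to\mathbb R\cup\{-\infty\}$. The highest nonnegative score wins, with ties broken by index, and the winner pays the infimum of his winning bids. If all scores are negative, the object is unsold.

The auction is *linear* if each bidder either has $s_i(z)=\beta_iz-\alpha_i$ with $\beta_i>0$ and $\alpha_i\ge0$, or is excluded ($s_i\equiv-\infty$). When $V=[0,\bar v]^n$, it is *corner-hitting* if, for some $r\in V$, bidders with $r_i<\bar v$ have $s_i(z)=(z-r_i)/(\bar v-r_i)$ and the others are excluded.

Every score auction belongs to $\mathcal M$. When $i$ wins at $v$, we call $b=\max\{0,\max_{j\ne i}s_j(v_j)\}$ the *score to beat*. Each of his winning bids has score at least $b$.

**Definition 2.** The seller has *marginal information* if $\Delta=\{F:F_i\in\mathcal F_i\text{ for all }i\}$, where each $\mathcal F_i$ is a nonempty convex set of distributions on $V_i$ that is uniformly integrable:
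$$\lim_{L\to\infty}\ \sup_{G\in\mathcal F_i}\int(z-L)_+\,dG=0.$$

Uniform integrability holds if $V_i$ is bounded or if second moments are uniformly bounded. The sets $\mathcal F_i$ need not be closed.

Call $\Delta$ *upward closed* if it contains the law of a random profile $v'$ whenever it contains the law of $v$ and $v'\ge v$ almost surely. Lower bounds on expectations of nondecreasing functions of the profile define such sets.

**Theorem 1.** *Suppose that either (a) the seller has marginal information, or (b) $V$ is bounded and $\Delta$ is upward closed. Then a score auction solves (1).*

Under marginal information, define the worst-case demand $D_i(p)=\inf_{G\in\mathcal F_i}G([p,\infty))$, and let
$$B=\sup\Big\{\sum_iw_ip_i:\ p_i\ge0,\quad 0\le w_i\le D_i(p_i),\quad\sum_iw_i\le1\Big\}.\tag{2}$$
Call $\mathcal F_i$ *contraction-closed* if it contains every mean-preserving contraction of each of its members. Any combination of a known mean, an interval containing the support, and upper bounds on expectations of convex functions gives such a set.

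**Theorem 2.** *Suppose that the seller has marginal information. Then $R^*\le B$. If every $\mathcal F_i$ is contraction-closed, then $R^*=B$ and a linear score auction solves (1).*

**Theorem 3.** *Let $V=[0,\bar v]^n$ and $m\in(0,\bar v)^n$. Let $\mathcal J$ be a family of sets of bidders, each with at least two members. Let $\Delta$ consist of all distributions with*
$$\mathbb E\,v=m,\qquad \mathbb E\prod_{j\in J}v_j\ge c_J\quad\text{for all }J\in\mathcal J,$$
*and suppose that some member of $\Delta$ satisfies all the inequalities strictly. Then a corner-hitting linear score auction solves (1).*

Nonnegative covariances correspond to $c_{\{j,k\}}=m_jm_k$. The strictness condition then holds automatically. Indeed, if $U$ is uniform on $[0,1]$ and $v_i=\bar v\,\mathbf 1\{U\le m_i/\bar v\}$, then $\mathbb E\,v_jv_k=\bar v\min\{m_j,m_k\}>m_jm_k$.

## 3 Preparations for the proofs: duality

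In this section the seller has marginal information. Revenue may be discontinuous and $\mathcal F_i$ need not be compact, so we first take dual variables to be linear functionals. Let $X_i$ be the space of finite signed Borel measures on $V_i$, with the total variation norm.

**Lemma 1.** *For every $M\in\mathcal M$ and $\eta>0$ there are bounded linear functionals $\ell_i$ on $X_i$ such that*
$$\sum_i\ell_i(\pi_i)\le\int t^M\,d\pi\quad\text{for every distribution }\pi\text{ on }V,\tag{3}$$
*and $\sum_i\ell_i(F_i)\ge\underline R(M)-\eta$ whenever $F_i\in\mathcal F_i$ for all $i$.*

*Proof.* See Appendix. ∎

The next lemma replaces these functionals by monotone functions. It takes the place of a separate analysis of negative multipliers. For $z\in[0,\infty]$, let $\psi_i(z)$ be the supremum of $\ell_i(G)$ over distributions $G$ on $V_i\cap[0,z]$. This function is bounded and nondecreasing. Put
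$$K=\sum_i\psi_i(\infty),\qquad h_i(z)=\psi_i(\infty)-\lim_{\delta\downarrow0}\psi_i(z+\delta).$$
Each $h_i$ is bounded, nonnegative, nonincreasing and right-continuous on $\mathbb R_+$.

**Lemma 2.** *Suppose that bounded linear functionals $\ell_i$ satisfy (3) for some $M\in\mathcal M$. Then, for all distributions $F_i$ on $V_i$,*
$$\sum_i\ell_i(F_i)\le K-\sum_i\int h_i\,dF_i,\tag{4}$$
*and, for all $v\in\mathbb R_+^n$,*
$$K-\sum_jh_j(v_j)\le\max\Big\{0,\ \max_i\big(v_i-h_i(v_i)\big)\Big\}.\tag{5}$$

*Proof.* Split $F_i$ into its restrictions to the intervals $[k\delta,(k+1)\delta)$. Their sum converges in norm, so $\ell_i(F_i)\le\int\psi_i(z+\delta)\,dF_i$. Letting $\delta\downarrow0$ gives (4).

For (5), fix $v$ and $\varepsilon>0$, and put $g_i=\psi_i(\infty)-\psi_i(v_i)$. Choose $G_i$ on $V_i\cap[0,v_i]$ with $\ell_i(G_i)\ge\psi_i(v_i)-\varepsilon$. If $g_i>0$, also choose $G_i'$ on $V_i\cap(v_i,\infty)$ with $\ell_i(G_i')\ge\psi_i(\infty)-\varepsilon$. This is possible because every distribution on $V_i$ is a mixture of distributions on these two sets.

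Draw $y$ from the product of the $G_i$, and let $w_i$ be the probability that $i$ wins at $y$. If the winner $i$ has $g_i>0$, replace $y_i$ by an independent draw from $G_i'$. Let $\pi$ be the law of the resulting profile. By (M), the replacement does not change revenue, so
$$\int t^Md\pi\le\sum_iw_iv_i.$$

If $g_i>0$, then $\pi_i=G_i-\mu_i+w_iG_i'$, where $\mu_i$ is a nonnegative measure of mass $w_i$ on $[0,v_i]$. Since $\ell_i(\mu_i)\le w_i\psi_i(v_i)$,
$$\ell_i(\pi_i)\ge\psi_i(v_i)+w_ig_i-2\varepsilon.$$
This also holds if $g_i=0$, because then $\pi_i=G_i$. Now (3) and $\sum_iw_i\le1$ give
$$\sum_j\psi_j(v_j)-2n\varepsilon\le\sum_iw_i(v_i-g_i)\le\max\{0,\max_i(v_i-g_i)\}.$$
Let $\varepsilon\downarrow0$. Apply the resulting inequality at $(v_1+\delta,\dots,v_n+\delta)$ and let $\delta\downarrow0$ to obtain (5). ∎

Thus, for every $M$ and $\eta>0$, there are $K$ and $h_i$ that satisfy (5) and
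$$\underline R(M)-\eta\le K-\sum_i\sup_{G\in\mathcal F_i}\int h_i\,dG.\tag{6}$$

## 4 Proofs of the theorems

### 4.1 Proof of theorem 1

Call a bounded, nondecreasing Borel function $\Psi:\mathbb R_+^n\to\mathbb R$ a *floor* if, whenever $\Psi(v)>0$, some bidder $i$ satisfies
$$\Psi(z,v_{-i})\le v_i\quad\text{for all }z\ge0.\tag{7}$$
In particular, $\Psi(v)\le\max_iv_i$ for every $v$.

**Proposition 1.** *For every sequence of floors $\Psi_k$ there are a subsequence and a score auction $A$ such that, along the subsequence, $\limsup_k\Psi_k(v)\le t^A(v)$ for every $v\in V$.*

*Proof.* **Step 1: a descending path.** Fix a floor $\Psi$, a number $H>0$ with $\Psi\le H$, and $\varepsilon>0$. Call $q\in[0,\infty]^n$ *safe* if, for all $i$ and all $v\in\mathbb R_+^n$,
$$v_{-i}\le q_{-i}\quad\Longrightarrow\quad\Psi(v)\le q_i+\varepsilon.\tag{8}$$
Every point $(z,\dots,z)$ with $z\in[H,\infty]$ is safe.

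Start at $q=(H,\dots,H)$. As long as $\Psi(q)>0$, choose a bidder $i$ satisfying (7) at $q$, and lower $q_i$ continuously to $(q_i-\varepsilon)_+$. All points visited are safe. For bidder $i$, condition (8) follows from (7) and monotonicity. For the others, (8) only becomes easier to satisfy.

The chosen coordinate is positive, since $q_i\ge\Psi(q)$. Each move therefore lowers a positive coordinate by $\varepsilon$ or to zero. Hence the process stops after finitely many moves, at a point where $\Psi\le0$.

Reverse this path and append the diagonal beyond $H$. We obtain a continuous nondecreasing path $q:[0,1]\to[0,\infty]^n$ of safe points, with $\Psi(q(0))\le0$ and $q(1)=(\infty,\dots,\infty)$.

**Step 2: a limit path.** Let $q^k$ be the path for $\Psi_k$ and $\varepsilon=1/k$. Put $\chi(z)=z/(1+z)$ and $\chi(\infty)=1$. Parametrize the path so that $\sum_i\chi(q_i^k(\theta))$ is affine in $\theta$. Each $\chi\circ q_i^k$ is then $n$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges in $[0,\infty]^n$ to a continuous nondecreasing path $q$ with $q(1)=(\infty,\dots,\infty)$.

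**Step 3: scores.** Let $A$ have the scores $s_i(z)=\max\{\theta:q_i(\theta)\le z\}$, where $\max\emptyset=-\infty$. All scores are below $1$. For $\theta\in[0,1]$, we have $s_i(z)\ge\theta$ if and only if $z\ge q_i(\theta)$.

If the object is unsold at $v$, then $v_j<q_j(0)$ for every $j$. Thus $v\le q^k(0)$ and $\Psi_k(v)\le0$ for large $k$.

If $i$ wins and the score to beat is $b$, he pays at least $q_i(b)$. For $\theta\in(b,1]$ we have $v_j<q_j(\theta)$ for all $j\ne i$. By (8), $\Psi_k(v)\le q_i^k(\theta)+1/k$ for large $k$. Letting $k\to\infty$ and then $\theta\downarrow b$ gives $\limsup_k\Psi_k(v)\le q_i(b)$. ∎

We next show that, for every $M$ and $\eta>0$, some floor $\Psi$ satisfies
$$\int\Psi\,dF\ge\underline R(M)-\eta\quad\text{for all }F\in\Delta.\tag{9}$$

**Case (a).** Take $\Psi(v)=K-\sum_jh_j(v_j)$. If $\Psi(v)>0$, then (5) gives a bidder $i$ with $K-\sum_{j\ne i}h_j(v_j)\le v_i$. This implies (7), because $h_i\ge0$. Inequality (9) follows from (6).

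**Case (b).** Put $\delta=\eta/2$ and $y_i(v)=\min\{\bar v_i,\delta\lceil v_i/\delta\rceil\}$. The map $y$ is nondecreasing and has finite range. Define
$$\Psi(v)=\inf\{t^M(u):u\in V,\ u\ge y(v)\}-\delta.$$
If $\Psi(v)>0$, some bidder $i$ wins at $y(v)$. By (M), for every $z$,
$$\Psi(z,v_{-i})\le t^M(\bar v_i,y_{-i}(v))-\delta\le y_i(v)-\delta\le v_i.$$
So $\Psi$ is a floor. For each value of $y$, choose $u(y)\ge y$ attaining the infimum within $\delta$. If the law of $v$ is in $\Delta$, so is the law of $u(y(v))$. Since $t^M(u(y(v)))\le\Psi(v)+2\delta$, inequality (9) follows.

In both cases $R^*$ is finite, because $t^M(v)\le\sum_iv_i$. By (9), there are floors with $\int\Psi_k\,dF\ge R^*-1/k$ for all $F\in\Delta$. Let $A$ be the auction given by proposition 1. The floors lie below the integrable function $\sum_iv_i$, so Fatou's lemma gives, along the subsequence,
$$\int t^A\,dF\ge\limsup_k\int\Psi_k\,dF\ge R^*\quad\text{for all }F\in\Delta.$$
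This proves theorem 1. ∎

### 4.2 Proof of theorem 2

Each $D_i$ is nonincreasing. It is upper semicontinuous, being an infimum of such functions, and hence left-continuous. Also, $pD_i(p)\to0$ as $p\to\infty$, because members of $\mathcal F_i$ have finite means.

**Step 1: the upper bound.** Fix $M$ and $\eta$, and take $K$ and $h_i$ satisfying (5) and (6). For $s\ge0$, let
$$p_i(s)=\min\{z\ge0:z-h_i(z)\ge s\}.$$
The function $z-h_i(z)$ is right-continuous and grows at least as fast as $z$. So the minimum exists, and $p_i$ is nondecreasing and 1-Lipschitz. Also, $p_i(s)\ge s$. The definition of $p_i$ and the monotonicity of $h_i$ give
$$h_i(p_i(s))\le p_i(s)-s,\qquad h_i(z)\ge p_i(s)-s\ \text{ for }z<p_i(s).\tag{10}$$

Apply (5) at $v=p(s)$, where every $v_i-h_i(v_i)$ is nonnegative. For some $i$,
$$K\le p_i(s)+\sum_{j\ne i}h_j(p_j(s))\le s+\sum_j(p_j(s)-s).$$
Put $w_i(s)=D_i(p_i(s))$. The second part of (10) gives
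$$\sup_{G\in\mathcal F_i}\int h_i\,dG\ge(1-w_i(s))(p_i(s)-s).$$
Substituting both estimates into (6), we find that, for every $s\ge0$,
$$\underline R(M)-\eta\le s\Big(1-\sum_iw_i(s)\Big)+\sum_iw_i(s)p_i(s).\tag{11}$$

If $\sum_iw_i(0)\le1$, the right side at $s=0$ is at most $B$. Otherwise, there is a largest $s^*$ with $\sum_iw_i(s^*)\ge1$, because this sum is nonincreasing, left-continuous and tends to zero. Let $w^+=\lim_{s\downarrow s^*}w(s)$. Then $w^+\le w(s^*)$ and $\sum_iw_i^+\le1$.

By continuity of $p$, inequality (11) at $s^*$ also holds with $w^+$ in place of $w(s^*)$. It therefore holds for a convex combination $w$ of these two vectors with $\sum_iw_i=1$. The pair $(w,p(s^*))$ is feasible in (2), so again $\underline R(M)-\eta\le B$. Hence $R^*\le B$.

**Step 2: a linear score auction.** The following lemma does not need contraction-closedness.

**Lemma 3.** *Let $I$ be a set of bidders. For $i\in I$, let $w_i\in(0,1)$, $d_i\ge0$ and $p_i$ satisfy $\sum_{i\in I}w_i\le1$ and*
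$$\int(d_i-z)_+\,dG\le(1-w_i)(d_i-p_i)\quad\text{for all }G\in\mathcal F_i.\tag{12}$$
*Exclude the bidders outside $I$, and give the others the scores*
$$s_i(z)=\frac{z-w_id_i}{1-w_i}.\tag{13}$$
*The resulting auction $A$ satisfies $\underline R(A)\ge\sum_{i\in I}w_ip_i$.*

*Proof.* We claim that
$$t^A(v)\ge\sum_{j\in I}w_j\min\{d_j,s_j(v_j)\}.$$
If the object is unsold, all scores are negative and the claim holds. If $i$ wins and the score to beat is $b$, then
$$t^A(v)\ge w_id_i+(1-w_i)b\ge w_id_i+\sum_{j\in I\setminus\{i\}}w_jb,$$
which again gives the claim. Finally,
$$\min\{d_j,s_j(z)\}=d_j-\frac{(d_j-z)_+}{1-w_j}.$$
By (12), the expectation of this expression is at least $p_j$. ∎

**Lemma 4.** *If $\mathcal F_i$ is contraction-closed, $0<w_i<1$ and $w_i\le D_i(p_i)$, then some $d_i\ge0$ satisfies (12).*

*Proof.* Drop the index $i$. Let $G\in\mathcal F$ have quantile function $Q$, and take $a\in(1-w,1)$. Pool the lowest mass $a$ of $G$ at its mean $x=a^{-1}\int_0^aQ$. The result is a mean-preserving contraction of $G$, so it belongs to $\mathcal F$. It puts mass at most $1-a<w$ strictly above $x$. Since $D(p)\ge w$, we must have $x\ge p$.

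Letting $a\downarrow1-w$ gives $\int_0^{1-w}Q\ge(1-w)p$. For $d=Q(1-w)$, it follows that
$$\int(d-z)_+\,dG=\int_0^{1-w}(d-Q)\le(1-w)(d-p).$$
Moreover, $d\le\bar m/w$, where $\bar m<\infty$ is the supremum of the means in $\mathcal F$. Thus the function
$$f(d,G)=(1-w)(d-p)-\int(d-z)_+\,dG$$
satisfies $\max_{d\in[0,\bar m/w]}f(d,G)\ge0$ for every $G\in\mathcal F$.

We now use the minimax theorem of Fan (1953). If $f$ is continuous and concave in a variable ranging over a compact convex set, and convex in a variable ranging over any convex set, then $\max\inf f=\inf\max f$. Here $f$ is continuous and concave in $d$, and affine in $G$. Hence a single $d$ works for all $G$. ∎

**Step 3: conclusion.** The supremum in (2) is attained. To see this, take a maximizing sequence that converges in $[0,1]^n\times[0,\infty]^n$. If a price $p_i$ tends to infinity, its term $w_ip_i$ tends to zero, and we replace the limiting pair by $(0,0)$. The other limiting pairs are feasible by upper semicontinuity.

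Let $(w,p)$ be a maximizer. If some $w_i=1$, then $B=p_i$ and $D_i(p_i)=1$. Giving bidder $i$ the score $z-p_i$ and excluding the others guarantees $B$. Otherwise, lemmas 3 and 4 with $I=\{i:w_i>0\}$ give a linear score auction that guarantees $B$. This proves theorem 2. ∎

### 4.3 Proof of theorem 3

Here the dual function need be neither additive nor monotone. We modify the descent of proposition 1 to allow for this.

**Step 1: duality.** For $M\in\mathcal M$, let $g(\mu,\gamma)$ be its worst-case revenue when $(m,c)$ is replaced by $(\mu,\gamma)$, with value $+\infty$ if the constraints are infeasible. This function is convex, and nondecreasing in $\gamma$.

Mixing a strictly feasible distribution with a small point mass shows that the constraints are feasible on a ball around $(m,c)$. The ball does not depend on $M$, and $0\le g\le\bar v$ on it. Hence $g$ has a subgradient $(\lambda,\zeta)$ at $(m,c)$, with $\zeta\ge0$ and with norm bounded independently of $M$. Define
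$$\Phi(v)=\underline R(M)+\lambda\cdot(v-m)+\sum_{J\in\mathcal J}\zeta_J\Big(\prod_{j\in J}v_j-c_J\Big).$$
The subgradient inequality at the moments of a point mass gives $\Phi\le t^M$ on $V$. Also, $\int\Phi\,dF\ge\underline R(M)$ for all $F\in\Delta$.

The derivative $\partial_i\Phi$ does not depend on $v_i$ and is nondecreasing in $v_{-i}$. In particular, $\Phi$ is supermodular. Put
$$\Phi^+(q)=\max_{0\le x\le q}\Phi(x).$$

**Step 2: reserve prices.** Fix $\varepsilon>0$. We construct $r\in V$ such that
$$\Phi^+(r)\le0,\qquad \Phi^+(\bar v,r_{-i})\le r_i+\varepsilon\quad\text{for all }i.\tag{14}$$
Say that bidder $i$ is *covered* at $q$ if
$$\Phi^+(\bar v,q_{-i})\le q_i+\varepsilon\qquad\text{or}\qquad\partial_i\Phi(q)\le0.$$
A covered bidder stays covered when other bidders' coordinates fall. Start at $q=(\bar v,\dots,\bar v)$, where everyone is covered because $\Phi\le\bar v$.

Suppose that everyone is covered at $q$ and $\Phi^+(q)>0$. Let $y$ maximize $\Phi$ on $[0,q]$. Whenever $y_j<q_j$, optimality gives $\partial_j\Phi(y)\le0$. Thus everyone is covered at $y$. Since $t^M(y)\ge\Phi(y)>0$, some bidder $i$ wins at $y$, and $y_i>0$.

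Take any $x\in V$ with $x_{-i}\le y_{-i}$. Supermodularity, the choice of $y$ and (M) give
$$\Phi(x)\le\Phi(x\vee y)+\Phi(x\wedge y)-\Phi(y)\le\Phi(x\vee y)\le t^M(x\vee y)=t^M(y)\le y_i.$$
Hence $\Phi^+(\bar v,y_{-i})\le y_i$. Replace $q$ by $((y_i-\varepsilon)_+,y_{-i})$. Everyone is still covered.

No coordinate ever rises, and each round lowers a positive coordinate by $\varepsilon$ or to zero. So the process ends at a point $r$ where $\Phi^+(r)\le0$ and everyone is covered. If $\partial_i\Phi(r)\le0$, then $\Phi$ is nonincreasing in $x_i$ whenever $x_{-i}\le r_{-i}$. In that case $\Phi^+(\bar v,r_{-i})=\Phi^+(r)\le0$. This establishes (14).

Now take mechanisms with $\underline R(M)\to R^*$, and let $\varepsilon\to0$. Along a subsequence, $r$ and the coefficients of $\Phi$ converge. We obtain a function $\Phi\le\bar v$ of the same form, with $\int\Phi\,dF\ge R^*$ on $\Delta$, and a point $r$ satisfying (14) with $\varepsilon=0$.

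**Step 3: a straight line.** Put $q_j(\theta)=r_j+\theta(\bar v-r_j)$ for $\theta\in[0,1]$. Since $\Phi$ is affine in each coordinate, its maximum on a box is attained at a vertex. At each vertex of the box $[0,(\bar v,q_{-i}(\theta))]$, the value of $\Phi$ is a polynomial in $\theta$ whose coefficients of degree two and higher are nonnegative. Thus $\Phi^+(\bar v,q_{-i}(\theta))$ is convex in $\theta$. Using (14) at $\theta=0$ and $\Phi\le\bar v$ at $\theta=1$, we get
$$\Phi^+(\bar v,q_{-i}(\theta))\le(1-\theta)r_i+\theta\bar v=q_i(\theta).\tag{15}$$

Let $A$ be the corner-hitting auction with parameters $r$. If the object is unsold at $v$, then $v\le r$ and $\Phi(v)\le0$. If $i$ wins and the score to beat is $b$, then he pays $q_i(b)$ and $v_{-i}\le q_{-i}(b)$. By (15), $\Phi(v)\le q_i(b)$. Therefore $t^A\ge\Phi$ on $V$, and $\underline R(A)\ge R^*$. This proves theorem 3. ∎

## 5 Parametric solutions

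We solve program (2) in two cases. In each, we define continuous nonincreasing shares $w_i(\xi)$ and let $\xi$ be the smallest nonnegative number with $\sum_iw_i(\xi)\le1$. This number is the shadow price of the object. Bidders with $m_i\le\xi$ are excluded.

**Proposition 2 (different upper bounds).** *Suppose that the seller knows only that $v_i\in[0,\bar v_i]$ has mean $m_i\in(0,\bar v_i)$. Let*
$$w_i(\xi)=1-\sqrt{\frac{\bar v_i-m_i}{\bar v_i-\xi}}\ \text{ if }\xi<m_i,\qquad w_i(\xi)=0\ \text{ otherwise}.$$
*Then the scores (13) with $d_i=\bar v_i$ are optimal, and*
$$R^*=\xi+\sum_{i:\,m_i>\xi}\Big(\sqrt{\bar v_i-\xi}-\sqrt{\bar v_i-m_i}\Big)^2.$$

**Proposition 3 (means and variances).** *Suppose that the seller knows only that $v_i\in[0,\infty)$ has mean $m_i>0$ and variance at most $\sigma_i^2$, where $\sigma_i>0$. Define $\kappa_i\ge0$ and $w_i(\xi)$ by*
$$\kappa_i^3+3\kappa_i=\frac{2(m_i-\xi)_+}{\sigma_i},\qquad w_i(\xi)=\frac{\kappa_i^2}{1+\kappa_i^2}.$$
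*Then the scores (13) with $d_i=m_i+\sigma_i(1-\kappa_i^2)/(2\kappa_i)$ are optimal, and*
$$R^*=\xi+\tfrac12\sum_i\sigma_i\kappa_i^3.$$
*The same conclusions hold if the variances are known to equal $\sigma_i^2$.*

*Proofs.* See Appendix. ∎

Proposition 2 was obtained by Suzdaltsev (2020) for equal upper bounds and for $n=2$. At $\xi=0$, the cubic in proposition 3 is the one that determines the posted price of Azar and Micali (2013).

With symmetric bidders, all scores in proposition 3 coincide. A second-price auction with reserve $w_id_i$ is then optimal in all of $\mathcal M$. If $\kappa=(n-1)^{-1/2}$ satisfies $\kappa^3+3\kappa\le2m/\sigma$, as it does for large $n$, then $w_i=1/n$ and
$$R^*=m-\frac{\sigma}{\sqrt{n-1}}.$$

## 6 Extensions

### 6.1 Higher moments

Exact higher moments generally do not define contraction-closed sets. Theorem 1 still applies, and the scores have a finite description.

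**Proposition 4.** *Let $V$ be bounded, and suppose that the seller knows only the first $N\ge1$ moments of each value. Suppose that each bidder's moment vector is interior to the set of moment vectors possible on $V_i$. Then there are polynomials $\phi_i$ of degree at most $N$ such that the scores*
$$s_i(z)=z+\max_{[0,z]}\phi_i-\max_{V_i}\phi_i$$
*are optimal.*

*Proof.* By theorem 1, there is an optimal mechanism $M$. Its worst-case revenue is a finite convex function of the feasible moments, so it has a subgradient at the given interior point. Evaluating the subgradient inequality at point masses gives polynomials $\phi_i$ of degree at most $N$ with $\sum_i\phi_i(v_i)\le t^M(v)$, and with $\sum_i\int\phi_i\,dF_i=R^*$ on $\Delta$.

Apply lemma 2 to $\ell_i(G)=\int\phi_i\,dG$. The stated scores are $z-h_i(z)$. Put $\Psi(v)=K-\sum_jh_j(v_j)$. If the score auction leaves the object unsold at $v$, then (5) gives $\Psi(v)\le0$. If $i$ wins, apply (5) at $(z,v_{-i})$ for any winning bid $z$. It gives
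$$z\ge K-\sum_{j\ne i}h_j(v_j)\ge\Psi(v).$$
So revenue is always at least $\Psi$, and by (4) the guarantee is at least $R^*$. ∎

Nonlinear scores can be necessary.

**Proposition 5.** *There is an instance with two bidders, $V=[0,7]^2$ and four known moments of each value, in which $R^*\ge28/5$ but every linear score auction guarantees at most $27/5$.*

*Proof.* See Appendix. ∎

### 6.2 Other joint information

Theorem 1 fails for general convex sets $\Delta$. Let $V=[0,3]^2$, and let $\Delta$ contain only the uniform distribution on $\{(3,0),(2,1)\}$. Offering bidder 1 the price $3-v_2$ earns $5/2$.

A score auction earns at most $2$. If bidder 1 wins at $(2,1)$, he also wins at $(2,0)$, so he pays at most $2$ at both profiles in the support. Otherwise, revenue is at most $1$ at $(2,1)$ and at most $3$ at $(3,0)$.

## 7 Conclusion

Among deterministic mechanisms, score auctions are optimal under any marginal information in the sense of definition 2. Linear scores suffice when that information is contraction-closed. They also suffice under known means, a common upper bound and nonnegative covariances. The results have two main limits.

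- **Randomization.** We compare deterministic mechanisms only. The number $B$ is not an upper bound for randomized mechanisms.
- **The boundary of linearity.** We do not determine whether linear scores always suffice with two or three exact moments on a bounded support, or with covariance constraints and different upper bounds together.

## Appendix: missing proofs

**Proof of lemma 1.** Put $\rho=\underline R(M)-\eta$ and $\tau=\min\{t^M,L\}$. By (M), $t^M-\tau\le\sum_i(v_i-L)_+$. Uniform integrability therefore lets us choose $L>0$ with $\int\tau\,dF\ge\rho$ for all $F\in\Delta$.

For $x\in X=\prod_iX_i$, let
$$\operatorname{dist}(x)=\sum_i\inf_{G\in\mathcal F_i}\|x_i-G\|.$$
This function is continuous and convex.

Take any distribution $\pi$ on $V$ and any $F_i\in\mathcal F_i$. Draw $v$ from $\pi$, and pass each coordinate through the transition kernel of a maximal coupling of $\pi_i$ with $F_i$. The new profile has its law in $\Delta$. It differs from $v$ with probability at most $\sum_i\|\pi_i-F_i\|$. Since $0\le\tau\le L$,
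$$\int\tau\,d\pi\ge\rho-L\operatorname{dist}(\pi_1,\dots,\pi_n).$$

Thus the open convex set $O=\{(x,a)\in X\times\mathbb R:a<\rho-L\operatorname{dist}(x)\}$ is disjoint from the convex set $C$ of all points $(\pi_1,\dots,\pi_n,\int\tau\,d\pi)$. By the Hahn–Banach theorem, there are a constant $c$ and a nonzero continuous linear functional $\beta a-\sum_i\ell_i(x_i)$ that is at most $c$ on $O$ and at least $c$ on $C$.

For every $x$, the set $O$ contains $(x,a)$ for all sufficiently negative $a$. Hence $\beta\ge0$. If $\beta=0$, the functional $\sum_i\ell_i$ would be bounded below on $X$, and so would vanish, a contradiction. We may therefore take $\beta=1$.

The inequality on $C$ gives $c+\sum_i\ell_i(\pi_i)\le\int\tau\,d\pi\le\int t^Md\pi$. The inequality on $O$, with $x_i=F_i\in\mathcal F_i$ and $a\uparrow\rho$, gives $c+\sum_i\ell_i(F_i)\ge\rho$. Adding $c$ times total mass to $\ell_1$ completes the proof. ∎

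**Proof of propositions 2 and 3.** For $w\in[0,1)$, define in the two cases, respectively,
$$P_i(w)=\bar v_i-\frac{\bar v_i-m_i}{1-w},\qquad P_i(w)=m_i-\sigma_i\sqrt{\frac w{1-w}}.$$
Each function decreases continuously and strictly from $m_i$ to $P_i(1):=-\infty$.

If $u\in(0,1)$ and $P_i(u)\ge0$, then $\mathcal F_i$ contains a two-point distribution with mass $1-u$ at $P_i(u)$. Its other point is $\bar v_i$ in the first case and $m_i+\sigma_i\sqrt{(1-u)/u}$ in the second. In the second case its variance is exactly $\sigma_i^2$.

It follows that $p>0$ and $0<w\le D_i(p)$ imply $p\le P_i(w)$. Otherwise, some $u\in(0,w)$ would satisfy $0\le P_i(u)<p$, and the two-point distribution would give $D_i(p)\le u<w$. The upper bound in theorem 2 now yields
$$R^*\le\xi+\sum_i\sup_{0\le w<1}w\,(P_i(w)-\xi).\tag{16}$$

The derivative of $wP_i(w)$ is, respectively,
$$\bar v_i-\frac{\bar v_i-m_i}{(1-w)^2},\qquad m_i-\frac{\sigma_i}2(\kappa^3+3\kappa)\quad\text{with }\kappa=\sqrt{\frac w{1-w}}.$$
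Both expressions decrease from $m_i$. Hence the suprema in (16) are attained at $w_i=w_i(\xi)$. Substitution shows that the right side of (16) equals the stated formula for $R^*$. Since $\xi(1-\sum_iw_i)=0$, it also equals $\sum_iw_iP_i(w_i)$.

By lemma 3, it remains to check (12) with $p_i=P_i(w_i)$ for the included bidders. In the first case, $d_i=\bar v_i$ and both sides equal $\bar v_i-m_i$.

In the second case, $p_i=m_i-\sigma_i\kappa_i=\xi+\sigma_i(\kappa_i^3+\kappa_i)/2>0$ and $d_i-p_i=\sigma_i(1+\kappa_i^2)/(2\kappa_i)$. In particular, $d_i>0$. The identity $x_+=(x+|x|)/2$ and the Cauchy–Schwarz inequality give the bound of Scarf (1958):
$$\int(d_i-z)_+\,dG\le\frac{d_i-m_i+\sqrt{(d_i-m_i)^2+\sigma_i^2}}2=\frac{\sigma_i}{2\kappa_i}=(1-w_i)(d_i-p_i).$$
Neither (16) nor lemma 3 uses contraction-closedness, so the argument also covers exactly known variances. ∎

**Proof of proposition 5.** Let $v_1$ equal $0,5,7$ with probabilities $1/5,2/5,2/5$. Let $v_2$ equal $4,6$ with probabilities $1/5,4/5$. The polynomials $z(z-5)^2(7-z)$ and $(z-4)^2(z-6)^2$ are nonnegative on $[0,7]$ and have expectation zero under the respective marginals. So the first four moments determine the supports, and hence the marginals.

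Consider the scores
$$s_1(z)=\begin{cases}-1,&z<5,\\1,&5\le z<7,\\3,&z=7,\end{cases}\qquad s_2(z)=\begin{cases}-1,&z<4,\\0,&4\le z<6,\\2,&z\ge6.\end{cases}$$
Their revenue is as follows.

| | $v_1=0$ | $v_1=5$ | $v_1=7$ |
|---|---|---|---|
| $v_2=6$ | 4 | 6 | 7 |
| $v_2=4$ | 4 | 5 | 5 |

The first row has expectation $6$, and the second is lower by at most $2$. So the guarantee is at least $6-2/5=28/5$.

Suppose that a linear score auction, with revenue $t$, guarantees more than $27/5$. A uniform draw from any of the following lists has the required marginals, so $t$ sums to more than $27$ on each:
$$\begin{aligned}
&\text{(i)}&&(0,4),\ (5,6),\ (5,6),\ (7,6),\ (7,6);\\
&\text{(ii)}&&(0,6),\ (5,4),\ (5,6),\ (7,6),\ (7,6);\\
&\text{(iii)}&&(0,6),\ (5,6),\ (5,6),\ (7,4),\ (7,6).
\end{aligned}$$

Revenue never exceeds the highest value, so list (i) gives $t(0,4)>1$. Thus bidder 2 wins at $(0,4)$. This implies $s_2(4)\ge0$ and $t(0,6)\le4$.

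List (ii) now gives $t(5,4)+t(5,6)>9$. This sum is at most $6$ if the object is unsold at $(5,4)$, and at most $8$ if bidder 2 wins there. Thus bidder 1 wins at $(5,4)$. This implies $s_1(5)\ge0$ and $t(7,4)\le5$.

Put $x=5-t(7,4)$, $y=6-t(5,6)$ and $z=7-t(7,6)$. These numbers are nonnegative, and list (iii) gives $x+2y+z<1$. Hence $t(5,6)>5$ and $t(7,6)>6$, so bidder 2 wins at $(5,6)$ and bidder 1 wins at $(7,6)$.

At $(7,4)$, $(5,6)$ and $(7,6)$, the loser has a nonnegative score. The payments therefore satisfy
$$s_1(5-x)=s_2(4),\qquad s_1(5)=s_2(6-y),\qquad s_1(7-z)=s_2(6).$$
Subtracting consecutive equations gives $\beta_1x=\beta_2(2-y)$ and $\beta_1(2-z)=\beta_2y$. Therefore $xy=(2-y)(2-z)$. The left side is below $1$ and the right side is above $1$, a contradiction. ∎
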